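# Deep Transformers without Shortcuts or Slowdown: Unbalanced Initialisation Reproduces Standard Training Step for Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with no skip connections and no normalisation layers, called vanilla transformers, can be trained. With Adam, however, the method of He et al. (2023) needs about five times as many iterations as a standard transformer. *Is this loss of speed a property of the architecture?* We prove that it is not. For every standard Pre-LN transformer we construct a vanilla transformer whose training reproduces that of the standard one iteration for iteration, on every dataset. The vanilla model has ordinary dense blocks, and all of its weights are trained with one learning rate by SGD, momentum, Adam or AdamW. Its depth and width are larger by constant factors, apart from $O(b^2)$ extra width for $b$ bits of precision. The result holds at finite width and includes feature learning. The proof uses a rescaling symmetry which appears when skips and normalisation are removed, and which lets the initialisation decide which weights learn. For normaliser-free residual transformers, a variant with a slightly modified block has the same depth and 1.5 times the parameters per block.

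## 1 Introduction

Nearly every deep network in current use contains skip connections and normalisation layers, and the usual justification is that optimisation is slow or fails without them. A line of work has tested this justification by deleting both components and repairing the network at initialisation.

For convolutional networks, Martens et al. (2021) and Zhang et al. (2022) recovered the training speed of residual networks, but needed a second-order optimiser to do so. He et al. (2023) gave the first trainable deep vanilla transformers, using Signal Preserving Attention (SPA). Under Adam these reach the loss of a standard transformer after roughly five times as many iterations.

Later work narrowed this gap empirically. He and Hofmann (2024) traced the slowdown in attention blocks to updates of the value and projection matrices, and fixed those matrices to the identity. Ji et al. (2025) matched residual vision transformers with the second-order optimiser SOAP, while a gap remained under AdamW (78.1% against 80.3% on ImageNet). Zhang and Martens (2026) replaced softmax attention altogether. Together these results suggest that a dense vanilla transformer under a first-order optimiser is inherently slow.

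In the present work we show that no such obstruction exists. Whatever a standard transformer learns in $t$ iterations, a suitably initialised vanilla transformer learns in $t$ iterations of the same algorithm, with the same predictions on unseen inputs (Theorem 1). The initialisation is explicit and does not depend on the data. To our knowledge this is the first guarantee of training speed parity for vanilla transformers. We also find that parity is compatible with near-complete rank collapse at every hidden block (Corollary 1).

Our initial weights store the shortcuts and normalisers of the standard model. Storing a shortcut is easy, and has been done for inference (Meng et al., 2021). The difficulty is to keep it intact while the optimiser acts on every weight and the rest of the network learns at full speed.

## 2 Problem setting

**Transformer models.** Inputs are sequences of $T$ tokens from a vocabulary $\mathcal V$, and representations have one row per location. A causal head of dimension $d_h$ computes
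$$\operatorname{Attn}(Q,K,V)_i=\sum_{j\le i}P_{ij}V_j,\qquad P_{ij}\propto\exp\big(\langle Q_i\Omega^i,K_j\Omega^j\rangle/\sqrt{d_h}\big),$$
where $\Omega$ is the RoPE rotation (Su et al., 2021). We need one property of it: for some unit vector $e$ and some $\gamma\in(0,1]$,
$$\langle e\Omega^r,e\rangle\le1-\gamma\qquad(0<r<T).\tag{1}$$
The usual RoPE satisfies this, since it rotates one plane by one radian.

At width $d$ there are $d/d_h$ heads, and
$$\operatorname{MHA}(X)=\operatorname{Concat}_a\operatorname{Attn}(XW^Q_a,XW^K_a,XW^V_a)\,W^O,\qquad \operatorname{MLP}(X)=\phi(XW_1+b_1)W_2+b_2 .$$
The MLP has $4d$ hidden neurons and $\phi(z)=z\Phi(z)$ is the GeLU. We write $W^V$ for the concatenation of the $W^V_a$, and similarly $W^Q,W^K$.

A *standard* block performs
$$X\leftarrow X+\operatorname{MHA}(\operatorname{Norm}(X)),\qquad X\leftarrow X+\operatorname{MLP}(\operatorname{Norm}(X)).$$
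Here $\operatorname{Norm}(x)=g\odot x/\sqrt{\nu+\|x\|^2/d}$, with a trainable gain $g$ and a fixed $\nu\in(0,1]$. One more Norm follows the last block. A *vanilla* block performs
$$X\leftarrow\operatorname{MLP}(\operatorname{MHA}(X)).$$
Both models embed tokens with a trainable matrix $E$ and output the row-wise log-softmax of $XE^\top$. The loss $\ell$ is the cross entropy averaged over a mini-batch.

**Optimisers.** Let $\hat g_t$ be the gradient at iteration $t$, clipped to Euclidean norm at most $c\in(0,\infty]$. We consider updates
$$\theta_t=(1-\lambda_t)\theta_{t-1}-U_t(\hat g_1,\dots,\hat g_t),\qquad 1\le t\le N,\tag{2}$$
where $0\le\lambda_t<1$. The function $U_t$ is continuous, is applied to each coordinate separately, and satisfies $|U_t(a_1,\dots,a_t)|\le C_U\max_s|a_s|$. This covers SGD, momentum, and Adam or AdamW with a positive stabilising constant, under any schedule. We write $\rho_t=\prod_{s\le t}(1-\lambda_s)$.

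To run the optimiser *at scale* $\varepsilon$ on weights $w$ means to apply (2) to $w/\varepsilon$. This only changes global hyperparameters. The learning rate is multiplied by $\varepsilon^2$ for SGD and by $\varepsilon$ for Adam. The clipping threshold and Adam's stabilising constant are divided by $\varepsilon$, and the decay factors $1-\lambda_t$ are kept.

**Training in finite precision.** Training can amplify rounding errors, so we compare models in the way one compares a numerical implementation with its specification. Write a model as a chain $X_l=g_l(X_{l-1},\theta)$ for $l=0,\dots,n+1$, leading from tokens to log-probabilities.

**Definition 1.** A *$\kappa$-accurate run* is an execution of (2), with gradients computed by backpropagation, in which an error of norm at most $1/\kappa$ is allowed in each value of a $g_l$, each Jacobian of a $g_l$, and each clipped gradient. The run *overflows* as soon as a parameter, an entry of a state $X_l$, or an entry of a backpropagated derivative $\partial\ell/\partial X_l$ exceeds $\kappa$ in magnitude, or an inverse square root is required of a number below $1/\kappa$.

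Norms are Euclidean for values and operator norms for Jacobians. The definition models arithmetic with $O(\log\kappa)$ bits.

**Simulating one training process by another.** Ding et al. (2023) reproduce the training of parallel *linear* branches in a plain network by modifying the optimiser. Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD can emulate general learning algorithms, using specially wired networks and polynomial overhead. In our problem the architecture is prescribed and dense, the branches are nonlinear, and there are no extra iterations. That function-preserving rescalings change effective learning rates is well known (Neyshabur et al., 2015; Yang and Hu, 2021; Kunin et al., 2024), and we build on this idea.

## 3 Constructing vanilla transformers that train at full speed

All constants in $O(\cdot)$ are absolute. We call $\kappa$ *admissible* if it is at least each of $10L+3$, $5d+1$, $d_h$, $T$, $|\mathcal V|$, $N$, $16/\gamma$, $C_U$, $1/\rho_N$ and $\|\theta_0\|_\infty$.

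**Theorem 1 (Training speed parity).** *Fix a standard transformer with $L$ blocks, width $d$ and initial parameters $\theta_0$, and an optimiser (2). For every admissible $\kappa$ there exist*

- *a vanilla transformer of width $5d+O(d_h+\log^2\kappa)$ with $10L+3$ blocks, or $O(L)$ blocks if there is weight decay,*
- *an initialisation with entries of magnitude $\kappa^{O(1)}$, and*
- *a scale $\varepsilon=\kappa^{-O(1)}$,*

*none of which depends on the data, such that the following holds when all its weights are trained at scale $\varepsilon$.*

*(a) For every sequence of mini-batches, fixed rescalings of some of its weights and activations form a $\kappa$-accurate run of the standard transformer from $\theta_0$, until iteration $N$ or until that run overflows. The outputs of this run are the outputs of the vanilla transformer.*

*(b) Fix the batch size. Let $f_t$ and $\tilde f_t$ be the standard and vanilla models after $t$ exact iterations on the same mini-batches. Then*
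$$\max_{\text{mini-batches}}\ \max_{t\le N}\ \max_{x\in\mathcal V^T}\|\tilde f_t(x)-f_t(x)\|\longrightarrow0\qquad\text{as }\kappa\to\infty.$$

The chain $g_l$ used in (a) is given in Section 3.3. Part (a) needs no stability assumption, and the horizon $N$ enters the size only through $\log\kappa$. The value of $\kappa$ needed in (b) is governed by how much precision the standard model itself needs in order to follow its exact trajectory.

The construction has to meet three requirements:

1. The vanilla network must compute the standard one, and its derivatives, for all relevant $\theta$.
2. The weights holding $\theta$ must receive the standard updates.
3. The updates of all other weights, including those initialised at zero, must have negligible effect.

### 3.1 Copying the shortcut, and why it fails

The obvious attempt is to keep each attention branch in place and add heads that copy the input. The copying weights are then trained too, which changes the dynamics.

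One may try to slow them down by rescaling. Suppose a function-preserving rescaling multiplies a weight by $u$, which we call its *unit*. Its effective learning rate under SGD is then multiplied by $u^{-2}$. The diagonal rescalings available are $W^V\to G^{-1}W^VS$ and $W^O\to S^{-1}W^OR$. Along a path from input $a$ through channel $j$ to output $b$, the two units multiply to $R_b/G_a$, whatever $j$ is. So if both weights on a branch path have unit $\varepsilon$, one weight on the parallel copying path has unit at most $\varepsilon$ and learns at least as fast.

We avoid this by never placing two trainable matrices next to each other.

### 3.2 Unbalanced initialisation

A vanilla block has no skip connection or normalisation between $W^O$ and $W_1$. The rows and the columns of $W^O$ can therefore both be rescaled freely, which is enough to single out any submatrix.

**Lemma 1.** *In a vanilla transformer, mark some columns of the embedding matrix and at most one submatrix $I\times J$ of each $W^O$. For every $\varepsilon\in(0,1]$ there is a vector of units $u$, equal to $\varepsilon$ on marked weights and at least $\sqrt\varepsilon$ on all others, such that for all $\omega$ the weights $\omega$ and $u\odot\omega$ define the same function. Their block outputs agree up to fixed diagonal rescalings.*

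*Proof.* In a block with a marked submatrix, let $S$ be diagonal with entries $1$ on $I$ and $\sqrt\varepsilon$ elsewhere. Let $R$ be diagonal with entries $\varepsilon$ on $J$ and $1$ elsewhere. Apply
$$W^V\to W^VS,\qquad W^O\to S^{-1}W^OR,\qquad W_1\to R^{-1}W_1.\tag{3}$$
Attention acts linearly on each value column, so the block's function is unchanged. The units in $W^V$ are $1$ or $\sqrt\varepsilon$, and those in $W_1$ are at least $1$. The units in $W^O$ are:

| | columns in $J$ | other columns |
|---|---|---|
| rows in $I$ | $\varepsilon$ | $1$ |
| other rows | $\sqrt\varepsilon$ | $1/\sqrt\varepsilon$ |

Next let $G$ be diagonal with entries $\varepsilon$ on the marked embedding columns and $1$ elsewhere. Multiply the embedding by $G$ on the right. Multiply the first block's $W^Q,W^K,W^V$ by $G^{-1}$ on the left, and the last block's $W_2,b_2$ by $G^{-1}$ on the right. This preserves both uses of the tied embedding, and does not decrease the unit of any unmarked weight. ∎

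Write the actual weights as $w=u\odot\omega$ and put $r_i=\varepsilon/u_i$, so that $\omega_i=r_i\,(w_i/\varepsilon)$. At scale $\varepsilon$, the optimiser clips the gradient vector $(r_i\,\partial\ell/\partial\omega_i)_i$ to get $\hat g_t$, and then performs
$$\omega_i\leftarrow(1-\lambda_t)\,\omega_i-r_i\,U_t(\hat g_{1,i},\dots,\hat g_{t,i}).\tag{4}$$
Marked weights have $r_i=1$ and all others have $r_i\le\sqrt\varepsilon$. The loss, as a function of $\omega$, does not depend on $\varepsilon$ at all. We can thus design the network first and choose $\varepsilon$ afterwards.

### 3.3 Reverse engineering a standard transformer

It remains to express a standard transformer so that its parameters occur only in marked positions. We do this for a wider class of models.

**Definition 2.** A *program* of width $m$ starts from the state with rows $(1,E_{x_i},0)$, applies $n$ steps, and outputs the row-wise log-softmax of $X_n(\mathbf 1,E,0)^\top$. A step has three stages:
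$$\begin{aligned}
\text{(attention)}\quad& Z=\big[XA,\ \operatorname{Attn}(XA_1^Q,XA_1^K,XA_1^V),\ \operatorname{Attn}(XA_2^Q,XA_2^K,XA_2^V),\dots\big],\\
\text{(trainable)}\quad& Y=\big[Z_H,\ Z_I\Theta\big],\\
\text{(pointwise)}\quad& X'=YC+\psi(YC')\,C''.
\end{aligned}$$
Here $H$ and $I$ are sets of columns. The map $\psi$ applies $\phi$ or $z\mapsto z^2$ to each of at most $m$ columns, except that it may apply $z\mapsto z^{-1/2}$ to one of them. Each stage outputs at most $m$ columns, passes on the first column unchanged, and may be trivial. At the end of the step the first column is overwritten with ones. The parameters $\theta$ are $E$ and the matrices $\Theta$, at most one per step. All other matrices are fixed.

We pad states with zero columns when needed. The chain $g_0,\dots,g_{n+1}$ consists of the embedding, the steps and the output map.

Products are available through $ab=\frac14\big((a+b)^2-(a-b)^2\big)$. Starting from rows $(1,x)$, a Norm takes three steps:

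1. Obtain $g=1\cdot\Theta$ from the first column, and compute $p=g\odot x$ and $z=\nu+\|x\|^2/d$.
2. Compute $s=z^{-1/2}$.
3. Compute $y=sp$, and keep $(1,x,y)$.

The attention branch then takes two steps. The first computes queries, keys and values as $y\Theta$. The second applies the heads, multiplies by the standard model's $W^O$, and adds the result to $x$.

The MLP branch also takes two steps. The first computes $h=\phi((1,y)\Theta)$, and the second adds $(1,h)\Theta'$ to $x$. The widest state is $(1,x,h)$.

A standard transformer is therefore a program with $m=5d+1$ and $n=10L+3$, and its inverse square roots have arguments at least $\nu$. Theorem 1 is a special case of the following.

**Theorem 2.** *Theorem 1 holds for every program, with a vanilla transformer of width $m+O(d_h+\log^2\kappa)$ that has $n$ blocks, or $15n+2$ blocks if there is weight decay. Here admissibility requires $\kappa$ to bound $n$, $m$ and the entries of the fixed matrices, in place of $10L+3$ and $5d+1$. For (b), we assume that arguments of inverse square roots are positive on all inputs along the exact runs.*

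Post-LN transformers, LayerNorm, gated GeLU MLPs and trainable residual gains are also programs with $m=O(d)$ and $n=O(L)$.

The three stages of a step correspond to the heads, the matrix $W^O$ and the MLP of one vanilla block. This gives the following lemma, proved in Appendix A.2. We say that $(X,\theta)$ is *in range* if its entries are at most $\kappa$ in magnitude, the first column of $X$ is entrywise within $1/\kappa$ of $1$, and the next step takes no inverse square root of a number below $1/\kappa$.

**Lemma 2.** *There is a vanilla transformer with $n$ blocks and width $m+O(d_h+\log^2\kappa)$ whose marked weights are $\theta$, together with values $\bar\omega$ of magnitude $\kappa^{O(1)}$ for its unmarked weights, with the following property. The network splits into consecutive pieces $\tilde g_0,\dots,\tilde g_{n+1}$ of $O(1)$ blocks each. At every $(X,\theta)$ in range, the value of $\tilde g_l$ and its Jacobian in $(X,\theta)$ are within $1/(2\kappa)$ of those of $g_l$.*

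Our initialisation is $w_0=u\odot(\theta_0,\bar\omega)$, with $u$ from Lemma 1.

### 3.4 Addressing weight decay

Weight decay is unaffected by units. It multiplies every unmarked weight by $\rho_t$, which would shrink the stored shortcuts exponentially in depth. We deal with this by making the network measure its own decay. The biases of a few neurons reveal $\rho_t$, from which the network computes negative powers of $\rho_t$ and multiplies its activations by them.

**Lemma 3.** *With $15n+2$ blocks, the conclusion of Lemma 2 can be made to hold for the unmarked weights $\rho\bar\omega$, simultaneously for all $\rho\in[1/\kappa,1]$.*

The proof is in Appendix A.3.

## 4 Consequences

**No first-order barrier.** Suppose a guarantee on the training or test loss of a standard transformer holds for all $\kappa$-accurate runs, and that these runs do not overflow. Theorem 1 transfers it to a vanilla transformer with the same number of iterations. Any proof that vanilla transformers are asymptotically slower must therefore restrict their initialisation or hyperparameters.

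**Rank collapse does not prevent training.** Following Dong et al. (2021) and Noci et al. (2022), He et al. (2023) treat the avoidance of rank collapse as a precondition for trainability. Without a restriction on weight scales, a network can be arbitrarily close to collapse and train at full speed.

**Corollary 1.** *In Theorem 1 without weight decay, the initialisation can be chosen so that, until overflow, every row of the output of every block except the last lies within $2/\kappa$ of $(1,0,\dots,0)$. In particular, all entries of these kernel matrices $X_lX_l^\top$ are $1+O(1/\kappa)$ throughout training.*

*Proof.* Let $\Lambda=\operatorname{diag}(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon)$. In each such block multiply $W_2,b_2$ by $\Lambda$ on the right, and multiply the next block's $W^Q,W^K,W^V$ by $\Lambda^{-1}$ on the left. The conclusion of Lemma 1 still holds, so the proof of Theorem 1 is unchanged. The first entry of each actual row is within $1/\kappa$ of $1$. The others are at most $\kappa\sqrt\varepsilon$, so their joint norm is at most $1/\kappa$ for a suitable $\varepsilon=\kappa^{-O(1)}$. ∎

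**A cheaper construction.** The constant factor in Theorem 1 is large, about 250 in block parameters without weight decay. It arises because we leave the block unmodified and also simulate normalisation. He et al. (2023) permit fixed bias matrices, fixed rescalings of attention and transformed activations. Tools of this kind bypass the obstruction of Section 3.1 directly.

Consider a normaliser-free transformer with sublayers $X\leftarrow\alpha X+\beta\operatorname{MHA}(X)$ and $X\leftarrow\alpha X+\beta\operatorname{MLP}(X)$. The constants $\alpha$ and $\beta\neq0$ may vary between sublayers, and the heads may carry fixed biases and rescalings.

**Theorem 3.** *Set every $\alpha$ to zero, double the number of heads at the same head dimension, give each MLP $5d$ hidden neurons, and use the activation $\phi(z)+z/M^2$. Give the new heads a fixed bias of $-\infty$ off the diagonal and a fixed rescaling $M^{-2}$. For any optimiser (2) without weight decay, and with unchanged hyperparameters, this model has an initialisation for which Theorem 1(b) holds as $M\to\infty$, with $f_t$ the normaliser-free residual model.*

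The depth and width are unchanged, and each block has $18d^2$ matrix entries in place of $12d^2$. The theorem applies to the normaliser-free E-SPA model with skips, which He et al. (2023, Table 2) found to match a standard transformer on C4 at an equal number of iterations.

## 5 Conclusion

We have proved that deleting skip connections and normalisation layers need not cost a transformer any training iterations, even with a first-order optimiser and a single learning rate. Both components can be moved from the architecture into the initialisation, together with their effect on training.

The result has limits. Theorem 1 saves iterations but not arithmetic, and its unbalanced weights need a constant multiple of the working precision. It makes no claim about balanced or i.i.d. initialisations, and we have run no experiments. Whether parity can be reached with small overhead and well-conditioned weights remains open.

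## A Theoretical results

### A.1 Preliminaries

Two maps are *$\tau$-close* on a set if their values and their Jacobians differ there by at most $\tau$. We use two consequences of the chain rule.

**(P1)** A piece of a vanilla transformer with $O(1)$ blocks is a composition of $O(1)$ linear or bilinear maps, GeLUs, softmaxes and log-softmaxes. The last three have bounded first and second partial derivatives. So if all dimensions, inputs and weights are $\kappa^{O(1)}$, then so are the piece's first and second derivatives with respect to its inputs and weights.

**(P2)** Suppose $O(1)$ maps have first and second derivatives of size $\kappa^{O(1)}$ within distance $\kappa^{-O(1)}$ of the points where their composition evaluates them. Replace each by a map that is $\tau$-close to it there. If $\tau$ is a sufficiently small power of $1/\kappa$, the value and Jacobian of the composition change by at most $\kappa^{O(1)}\tau$. This factor depends only on the original maps. The stages of a program satisfy the hypothesis at every point in range.

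The next lemma collects our building blocks. They adapt known devices: mirrored neurons (Balduzzi et al., 2017), multiplication by smooth activations (Lin et al., 2017), quadrature for power functions (Beylkin and Monzón, 2010) and positional heads under RoPE (Barbero et al., 2025). We give proofs because we need control of derivatives and weight sizes.

**Lemma 4.** *Let $M\ge\max(2,T,d_h,1/\gamma)$. The following hold with weights of magnitude $M^{O(1)}$.*

*(i) $\phi(z)-\phi(-z)=z$.*

*(ii) A linear combination of two bias-free GeLU neurons is $1/M$-close to $z^2$ on $[-M,M]$.*

*(iii) For $a\in[\frac12,16]$, a linear combination $p_a$ of $O(\log^2M)$ bias-free GeLU neurons is $1/M$-close to $z^{-a}$ on $[1/M,M]$.*

*(iv) There is $\mu$ such that the head with $Q_i=K_i=\mu c_ie$ is $1/M$-close to the map $(c,V)\mapsto V$. This holds whenever the entries of $V$ are at most $M$ in magnitude and $c_i=\bar c(1+\xi_i)$, with $\bar c\in[1/M,M]$ and $|\xi_i|\le\gamma/8$.*

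*Proof.* (i) This follows from $\Phi(z)+\Phi(-z)=1$.

(ii) We have
$$\sqrt{\pi/2}\;\sigma^{-2}\big(\phi(\sigma z)+\phi(-\sigma z)\big)=z\int_0^ze^{-\sigma^2s^2/2}\,ds.$$
This differs from $z^2$ by at most $\sigma^2z^4$, and its derivative differs from $2z$ by at most $\sigma^2|z|^3$. Take $\sigma=M^{-3}$.

(iii) Let $F(y)=e^{(a+1)y}\Phi(-e^y)$, an entire function, and let $I_a=\int_{\mathbb R}F$, which is bounded below by a positive constant. Define
$$p_a(z)=-\frac h{I_a}\sum_{|j|\le J}e^{ajh}\,\phi(-e^{jh}z)=z^{-a}\,\frac h{I_a}\sum_{|j|\le J}F(jh+\log z).$$
For $\operatorname{Re}s\ge0$, the formula $\Phi(-s)=(2\pi)^{-1/2}\int_0^\infty e^{-(s+r)^2/2}dr$ gives $|\Phi(-s)|\le\frac12e^{-\operatorname{Re}(s^2)/2}$. If $|\arg s|\le\pi/8$, then $\operatorname{Re}(s^2)\ge|s|^2/\sqrt2$. Hence
$$|F(y)|=O(e^{-|\operatorname{Re}y|})\qquad\text{for }|\operatorname{Im}y|\le\pi/8.$$
By Cauchy's estimate, $F'$ obeys the same bound on the real line.

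Shifting the contour gives $|\hat F(\xi)|=O(e^{-\pi|\xi|/8})$. By Poisson summation,
$$h\sum_{j\in\mathbb Z}F(jh+y)=\sum_{r\in\mathbb Z}\hat F(2\pi r/h)\,e^{2\pi iry/h}.$$
For $h\le1$, this function of $y$ is therefore $O(e^{-1/h})$-close to the constant $I_a$. When $|y|\le\log M$, dropping the terms with $|j|>J$ changes its value and derivative by $O(Me^{-Jh})$.

So $p_a$ is $O\big(M^{a+1}(e^{-1/h}+Me^{-Jh})\big)$-close to $z^{-a}$ on $[1/M,M]$. Take $1/h$ to be a large constant times $\log M$, and $J=\lceil h^{-2}\rceil$. The weights are then $e^{O(Jh)}=M^{O(1)}$.

(iv) By (1), for $j<i$ the logit at $(i,i)$ exceeds the logit at $(i,j)$ by at least
$$\frac{\mu^2c_i\big(c_i-(1-\gamma)c_j\big)}{\sqrt{d_h}}\ \ge\ \frac{\mu^2\bar c^2\gamma}{2\sqrt{d_h}}\ \ge\ \frac{\mu^2}{2M^4}.$$
Thus $P_{ij}\le e^{-\mu^2/(2M^4)}$, and each partial derivative of $P_{ij}$ with respect to $c$ is $O(\mu^2MP_{ij})$. The error of the head in row $i$ is $\sum_{j<i}P_{ij}(V_j-V_i)$. This error and its Jacobian are at most $M^{O(1)}\mu^2e^{-\mu^2/(2M^4)}$, which is below $1/M$ when $\mu$ is a large enough fixed power of $M$. ∎

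We call the head in (iv) a *copy head*. It always takes $c$ to be the first column of the block's input.

### A.2 Proof of Lemma 2

Let $M$ be a large fixed power of $\kappa$. Let the width $D$ be the least multiple of $d_h$ that is at least $m+d_h+C_0\log^2\kappa$, for a large constant $C_0$. The embedding matrix is $(\mathbf 1,E,0)$, with the columns of $E$ marked. Then $\tilde g_0=g_0$ and $\tilde g_{n+1}=g_{n+1}$. Each step becomes one block, in which every weight not mentioned below is zero.

*Heads.* The columns of $XA$ are carried by copy heads. Each attention head of the step becomes a head with the same three matrices. This uses at most $m+d_h$ value columns.

*The matrix $W^O$.* Entries equal to one route the columns $Z_H$ to their places in $Y$. The matrix $\Theta$ is the marked submatrix whose rows correspond to $Z_I$ and whose columns correspond to $Z_I\Theta$.

*The MLP.* The term $YC$ takes at most $2m$ neurons, by Lemma 4(i). Each GeLU column of $\psi$ takes one neuron and each square takes two, for at most $2m$ more. An inverse square root takes $O(\log^2\kappa)$. These fit into $4D$ neurons. The first output column has zero incoming weights and bias $1$.

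At a point in range, all intermediate values of the step are $\kappa^{O(1)}$, and the argument of any inverse square root is at least $1/\kappa$. The first column is within $1/\kappa\le\gamma/16$ of $1$. So Lemma 4 applies on a neighbourhood of radius $\kappa^{-O(1)}$, and each stage is implemented $\kappa^{O(1)}/M$-closely. By (P2) the same is true of the step, with an exponent that does not depend on $M$. Taking $M$ to be a large enough power of $\kappa$ gives closeness $1/(2\kappa)$. ∎

### A.3 Proof of Lemma 3

Give each of the three stages of a step its own block, built as in A.2 with the other two stages trivial. These blocks copy the first column rather than overwrite it, so they have no nonzero biases. Denote the stages by $\mathcal A,\mathcal T,\mathcal P$.

We first treat the building blocks of Lemma 4 as exact. When the unmarked weights are multiplied by $\rho$, the three blocks compute
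$$X\mapsto\rho^3\mathcal A(\rho X),\qquad Z\mapsto\big[\rho^4Z_H,\ \rho^3Z_I\Theta\big],\qquad Y\mapsto\rho\,\mathcal P(\rho^3Y).\tag{5}$$
This follows by counting the decayed matrices before and after each nonlinearity, and noting that $\Theta$ is marked and so carries no factor $\rho$.

We now build a two-block *calibrator*, which multiplies column $j$ by $\rho^{-a_j}$ for prescribed integers $a_j\in\{0,\dots,4\}$.

- The first block copies its input, which multiplies it by $\rho^4$. For each required exponent $a$, it also contains the neurons of $p_a$, with their input weights moved into their biases. After decay these neurons write $\rho\,p_a(\rho)=\rho^{1-a}$ into a spare column.
- The second block multiplies each column by one of the spare columns, using two squares. Its inputs are scaled by $\rho^3$ before squaring and by $\rho$ afterwards, so it returns $\rho^7$ times the product.

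Column $j$ is multiplied in total by $\rho^4\rho^{1-a}\rho^7=\rho^{12-a}$, so we take $a=12+a_j$.

A calibrator can also overwrite the first column with ones. For this, its first block writes that column from an output bias equal to $1$, which gives $\rho$ after decay, and we take $a=9$.

In all cases a calibrator needs $O(1)$ spare columns and at most $4m+O(\log^2\kappa)$ neurons per block.

Place one calibrator before and one after each block in (5), with exponents that cancel the powers of $\rho$. The last of them overwrites the first column. These 15 blocks compute the step for every $\rho$. One more calibrator turns the decayed embedding rows $(\rho,E_{x_i},0)$ into $(1,E_{x_i},0)$. The output map needs no correction, because the first embedding column adds the same number to all logits in a row. The total is $15n+2$ blocks.

It remains to account for approximation. Since $\rho\ge1/\kappa$, every power of $\rho$ above lies between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. The first column at the input of each block is such a power times numbers within $\gamma/16$ of $1$. So Lemma 4 applies, with room to spare, for $M$ a large fixed power of $\kappa$. Then (P2) gives closeness $1/(2\kappa)$ uniformly in $\rho$. ∎

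### A.4 Proof of Theorem 2, and hence of Theorem 1

Take the network of Lemma 2, or of Lemma 3 if there is weight decay. Initialise it at $u\odot(\theta_0,\bar\omega)$ and work in the coordinates $\omega$ of (4). Write $\theta_t$ for the marked weights and $\omega'_t$ for the unmarked weights after $t$ iterations.

**Part (a).** By (P1) and the mean value theorem, there is an absolute constant $C_1$ with the following property. If
$$\|\omega'_t-\rho_t\bar\omega\|_\infty\le\kappa^{-C_1},\tag{6}$$
then at points in range each $\tilde g_l$ is $1/\kappa$-close to $g_l$, and its derivatives with respect to the unmarked weights are at most $\kappa^{C_1}$. By Lemma 1, none of this depends on $\varepsilon$.

Suppose (6) holds before some iteration, and that there has been no overflow. Take the outputs of the pieces $\tilde g_l$ as the states of the run, and their Jacobians as its Jacobians. Each of $g_0,\dots,g_n$ outputs ones in the first column. So, by induction on $l$, each state has first column within $1/\kappa$ of $1$, and is in range unless it overflows. All values and Jacobians therefore have the accuracy required by Definition 1.

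By the chain rule, the derivatives backpropagated through these Jacobians are exactly those of the vanilla network. In particular, the resulting gradient is its gradient with respect to the marked weights.

If the iteration does not overflow, the backpropagated derivatives are at most $\kappa$. There are $\kappa^{O(1)}$ weights, so
$$\|\partial\ell/\partial\omega'\|\le\kappa^{C_2}$$
for an absolute constant $C_2$. The unmarked part of the gradient seen by the optimiser thus has norm at most $\sqrt\varepsilon\,\kappa^{C_2}$.

Clipping is projection onto a ball, so it is 1-Lipschitz. The marked part of the clipped gradient therefore differs from the clipped marked gradient by at most $\sqrt\varepsilon\,\kappa^{C_2}$. Since $r_i=1$ on marked weights, (4) updates $\theta$ by (2), up to this error in the clipped gradient.

Clipping does not increase the magnitude of any coordinate. So for an unmarked weight, the last term of (4) is at most $\sqrt\varepsilon\cdot C_U\cdot\sqrt\varepsilon\,\kappa^{C_2}$. Decay multiplies $\omega'$ and $\rho\bar\omega$ by the same factor, which is at most $1$. Summing over iterations gives
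$$\|\omega'_t-\rho_t\bar\omega\|_\infty\le t\,C_U\,\varepsilon\,\kappa^{C_2}\le\varepsilon\,\kappa^{C_2+2}.$$

Choose $\varepsilon=\kappa^{-C}$ with any constant $C\ge C_1+2C_2+2$. Then (6) is maintained, and the error in the clipped gradient is at most $1/\kappa$. Since (6) holds at $t=0$, induction proves (a). All units are at most $1/\varepsilon$, so the initial weights are $\kappa^{O(1)}$.

**Part (b).** There are finitely many inputs and sequences of mini-batches, so it suffices to treat one sequence. Let $\theta^*_t$ be the exact trajectory. We show by induction on $t$ that, as $\kappa\to\infty$, the first $t$ iterations eventually do not overflow, their clipped gradients converge to the exact ones, and $\theta_t\to\theta_t^*$. This is trivial for $t=0$.

Assume it for $t$, so that (6) holds at time $t$ for large $\kappa$. Fix any input. Each $g_l$ is continuously differentiable near the exact state, and ignores padding columns. If $X_{l-1}$ converges to the exact state, it is eventually in range. Then $X_l$ and the Jacobian of $\tilde g_l$ converge to the exact ones.

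By induction on $l$, all states and Jacobians converge. In particular $\tilde f_t(x)\to f_t(x)$. The backpropagated derivatives are fixed finite products of these Jacobians with the derivative of the loss, so they also converge and eventually do not overflow. Hence the next clipped gradient converges. Continuity of $U_{t+1}$ gives $\theta_{t+1}\to\theta^*_{t+1}$. ∎

### A.5 Proof of Theorem 3

Keep all the original parameters $\theta$. Let $B$ exceed by $2$ the magnitude of every MLP input, over all token sequences and all exact runs of at most $N$ iterations. There are finitely many of these.

Give the new heads the concatenated value matrix $MA_1$ and the output matrix $MA_2$. Their attention matrices are exactly the identity, so their query and key weights have zero gradient and no effect. With the rescaling $M^{-2}$, they add $XA_1A_2$ to the MHA output.

Give the new neurons input weights $MA_3$, biases $Ma$ and output weights $MA_4$. They add
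$$(xA_3+a)A_4+M\,\phi\big(M(xA_3+a)\big)A_4\tag{7}$$
to the MLP output. Initialise
$$A_1=A_3=I,\qquad A_2=A_4=(\alpha/\beta)I,\qquad a=-B\mathbf 1,$$
using the original $\alpha,\beta$ of each sublayer, and shift $b_2$ by $(\alpha B/\beta)\mathbf 1$. Without weight decay, this shift commutes with the updates (2).

Write $\omega'$ for the collection of all $A_1,\dots,A_4,a$. Near the exact runs and the initial $\omega'$, every entry of $xA_3+a$ is at most $-1$. There, the second term of (7) tends to zero together with its derivatives as $M\to\infty$, by the Gaussian decay of $\phi$ and $\phi'$. On the original neurons, $\phi(z)+z/M^2$ tends to $\phi(z)$ locally in $C^1$.

So in the coordinates $(\theta,\omega')$, the model converges locally in $C^1$ to a smooth limit. At the initial $\omega'$, this limit equals the residual model as a function of $\theta$.

The gradient with respect to $\omega'$ is therefore bounded uniformly in $M$. The gradient with respect to the actual new weights $M\omega'$ is at most a constant times $1/M$. Its effect on clipping tends to zero, and each iteration moves $\omega'$ by at most a constant times $M^{-2}$.

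Induction on $t$, as in A.4(b), now shows that $\omega'_t\to\omega'_0$ and $\theta_t\to\theta_t^*$ for all $t\le N$. The predictions converge on every input. ∎
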